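# THE PRICE OF THE EMBEDDING ARGUMENT IN $L_1$ DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A density estimate computed from $n$ i.i.d. observations in $R^d$ has *sensitivity* at most $L$ if changing one observation moves it by at most $2L/n$ in $L_1$. Devroye's embedding argument for variable kernel estimates rests on this property. We find its cost in two models.

For normal densities with unknown mean and identity covariance, when $n/d\to\infty$ and $\log n=o(d)$, the minimax $L_1$ error of such estimates is $2(1-L/L^*)_++o(1)$, where $L^*=\sqrt{d/(2\log(n/d))}$. A bounded $L$ forces $n$ to be exponential in $d$.

For densities on the unit cube with bounded mixed derivatives of order $s$ in each variable, and fixed $d\ge2$, every fixed $L\ge1$ costs a power of $n$. We find the exact exponent, for all $L\ge1$ if $s\le2$ and for all but countably many if $s\ge3$.

Finally, with twice as many observations, any estimate with error $r$ can be turned into one with error at most $9r/4$ whose sensitivity to a *random* replacement is at most $6r\sqrt n$.

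*Key words and phrases.* Density estimation, embedding, variable kernel estimate, stability, minimax error, curse of dimensionality.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$. An *estimate* is a measurable function $f_n(x;X_1,\dots,X_n)$ that is a density in $x$ for every sample. Its error is $J(f_n,f)=E\int|f_n-f|$. Its *sensitivity* $\Lambda(f_n)$ is the least $L$ such that

$$\int|f_n-f_n'|\le 2L/n \tag{1}$$

whenever $f_n$ and $f_n'$ are computed from samples that differ in one place.

Devroye (1985) used (1), with $L=1$, to carry the consistency of variable kernel estimates from a dense class to all densities. His embedding draws i.i.d. pairs with marginal densities $f$ and $g$. The members of a pair agree with probability $\int\min(f,g)$, and are otherwise independent. For the two resulting samples $X$ and $X'$, (1) gives

$$E\int|f_n(x;X)-f_n(x;X')|\,dx\le L\int|f-g|, \tag{2}$$

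and hence $J(f_n,f)\le J(f_n,g)+(L+1)\int|f-g|$. He suggested that the device would have other uses. We ask how far it can reach: *how accurate can an estimate be if it obeys* (1) *or* (2)? No form is imposed on the estimate, which may be nonlinear and designed for the model at hand.

Our lower bounds need less than (2). Let $f_n^{(i)}$ be the estimate after $X_i$ is replaced by an independent copy $X_i'$. The *mean sensitivity* at $f$ is

$$\Lambda(f_n,f)=\frac12\sum_{i=1}^nE\int|f_n-f_n^{(i)}|\le\Lambda(f_n).$$

For a class $\mathscr F$, let $R_n(\mathscr F,L)$ be the infimum of $\sup_{f\in\mathscr F}J(f_n,f)$ over estimates with $\Lambda(f_n)\le L$. Define $\bar R_n(\mathscr F,L)$ likewise, requiring only $\Lambda(f_n,f)\le L$ for $f\in\mathscr F$. Thus $\bar R_n\le R_n$.

REMARK. If (2) holds for all $g$, then $\Lambda(f_n,f)\le L$. Indeed, split $R^d$ into $2k$ sets of equal probability, let $\sigma=1$ on $k$ of them and $\sigma=-1$ on the others, and take $g=(1+\delta\sigma)f$. In (2), keep only the outcomes in which exactly one pair differs, divide by $\delta$, and let $\delta\downarrow0$. This gives the claim with the $i$th expectation conditioned on $\sigma(X_i)=-1$, $\sigma(X_i')=1$. Now average over the choices of $\sigma$ and let $k\to\infty$.

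EXAMPLE 1. The variable kernel estimate $n^{-1}\sum_iK_{h_n(X_i)}(x-X_i)$, where $K_h(x)=h^{-d}K(x/h)$, has sensitivity at most 1 for every density $K$ and every nonrandom positive function $h_n$. So does the image of the empirical measure under any map, linear or not, that preserves order and total mass (compare Crandall and Tartar, 1980). For both estimates in (1) then dominate a function of integral $1-1/n$.

EXAMPLE 2. The average of an arbitrary estimate over all subsamples of size $m$ has sensitivity at most $m$.

EXAMPLE 3. Condition (1) says exactly that releasing one draw from $f_n$ is $(0,L/n)$-differentially private.

Let $\mathscr N_{d,\rho}$ be the class of normal densities with identity covariance and mean $\theta$, $\|\theta\|\le\rho\le\infty$. Without a constraint, the error $\sqrt{d/n}$ is attainable on this class.

THEOREM 1. (i) *Assume that $d\to\infty$, $n/d\to\infty$, $(\log n)/d\to0$, and that $\rho\to\infty$ or $\rho=\infty$. Then, uniformly in $L\ge0$, both $R_n(\mathscr N_{d,\rho},L)$ and $\bar R_n(\mathscr N_{d,\rho},L)$ equal*

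$$2\Big(1-\frac L{L^*}\Big)_++o(1),\qquad L^*=\sqrt{\frac d{2\log(n/d)}}. \tag{3}$$

(ii) *For every $\delta>0$ there is a constant $c$ such that, for all $n$, $L$ and all $d,\rho\ge c$,*

$$\tfrac12\bar R_n(\mathscr N_{d,\rho},L)\ge1-\delta-\frac L{\sqrt d}\Big(c+\sqrt{2\log_+(n/d)}\Big).$$

(iii) *For all $d$ and all integers $2\le m\le n$,*

$$R_n(\mathscr N_{d,\infty},m)^2\le\exp\{(m^2/n)e^{d/(m(m-1))}\}-1.$$

For fixed $L$ and $\rho=\infty$, a vanishing error therefore requires $\log n\ge(1-o(1))d/(2L^2)$. Bounded sensitivity alone produces a curse of dimensionality, even in a model with $d$ parameters.

The bound (3) is attained with a variable kernel estimate of an unusual kind. For $S\subseteq\{1,\dots,n\}$, let $\bar X_S$ be the centroid of the $X_i$, $i\in S$, and let $\Pi_S$ be the orthogonal projection on the span of their differences. With $\phi_\Sigma$ the centered normal density of covariance $\Sigma$, put

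$$f_n(x)=\binom nm^{-1}\sum_{|S|=m}\phi_{\Sigma_S}(x-\bar X_S),\qquad \Sigma_S=\Big(1-\frac1m\Big)\big(I-(1-\gamma^2)\Pi_S\big), \tag{4}$$

where $0<\gamma\le1$. Each kernel is flattened along the points that generate it.

There is also a price in fixed dimension. Let $s\ge1$ be an integer. Let $\mathscr M$ consist of the densities on $R^d$ that vanish off $[0,1]^d$ and have continuous derivatives with $|D^\alpha f|\le B$ for all $\alpha\in\{0,\dots,s\}^d$. We take $B$ so large that some density satisfies these bounds strictly.

Order vectors coordinatewise, and write $|a|=\sum_ja_j$ for $a\ge0$. Call a finitely supported signed measure $\nu$ on $(0,1]^d$ *admissible* if

$$\nu\{b:b\ge a\}=1\quad\text{for all }a\ge0\text{ with }|a|\le1. \tag{5}$$

For $L\ge1$, let $\kappa_d(L)$ be the infimum of $\max\{|b|:\nu\{b\}\ne0\}$ over admissible $\nu$ of total variation $\|\nu\|\le L$. This nonincreasing function acts as an effective dimension.

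THEOREM 2. *Fix $d\ge2$, $s$, $B$ as above, and $L\ge1$. If $s\le2$, or if $L>1$ and $\kappa_d$ is continuous at $L$, then both $R_n(\mathscr M,L)$ and $\bar R_n(\mathscr M,L)$ equal*

$$n^{-s/(2s+\kappa_d(L))+o(1)}. \tag{6}$$

*In the remaining cases* (6) *is still a lower bound. Moreover, $\kappa_d(L)=d$ for $L<(d+1)/(d-1)$,*

$$\kappa_2(L)=1+\frac1{\lfloor(L+1)/2\rfloor},$$

*and $c_dL^{-1/(d-1)}\le\kappa_d(L)-1\le C_dL^{-1/(d-1)}$ for positive constants $c_d,C_d$.*

Letting $L\to\infty$ recovers the familiar exponent $s/(2s+1)$, which no estimate of bounded sensitivity reaches. For $s=d=2$, the best exponent is $1/3$ on $1\le L<3$, $4/11$ on $3\le L<5$, $3/8$ on $5\le L<7$, and so on, with limit $2/5$.

The last theorem bounds the mean sensitivity that any problem can require.

THEOREM 3. *Let $g_m$ be any estimate based on $m\le n/2$ observations. There is an estimate $f_n$ such that, for all $f$,*

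$$J(f_n,f)\le\tfrac94J(g_m,f),\qquad\Lambda(f_n,f)\le6\sqrt n\,J(g_m,f).$$

*In a statement valid for all $d$, the factor $\sqrt n$ cannot be replaced by $o(\sqrt n)$, even if $9/4$ is replaced by any other constant.*

Up to normalization, $f_n$ is the average of the pointwise median of three subsample estimates. Theorem 3 concerns mean sensitivity only, and does not give (1).

The closest earlier results are about parameters. A lower bound $\sqrt d$ on the standardized gross-error sensitivity is classical (Hampel et al., 1986, Chapter 4). Iverson et al. (2026) bound the empirical sensitivity of estimators of a normal mean. Chakraborty, Luo and Barber (2026) study minimax estimation of means and regression functions under worst-case and average stability constraints. A density estimate need not belong to the model, and by (3) it can go below the order $\sqrt d$. Linear relatives of our lower bounds are the exponential rank bounds for operators on $L_1$ of Figiel, Johnson and Schechtman (1988), and the growth of the $L_1$ norms of hyperbolic cross kernels (see Dũng, Temlyakov and Ullrich, 2018).

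Several ingredients are borrowed. The lower bounds begin with the integration by parts used in fingerprinting arguments (Dwork et al., 2015). Kernel estimates of $U$-statistic form go back to Frees (1994). Centroids with added noise are used for private sampling by Ghazi et al. (2023), where only $Ef_n$ must be near $f$. The measures in Lemma 5 are those of Smolyak (1963). Soloff, Barber and Willett (2024) show that subsample averaging stabilizes bounded Hilbert-valued algorithms, and that it has no such dimension-free guarantee in total variation. The idea of applying the cubic $3u^2-2u^3$ to averaged indicators, used in Section 4, is recalled from a 2026 OpenAI preprint on the metric Markov cotype of $\ell_1$. No result of that preprint is assumed.

**2. Proof of Theorem 1.** Lemmas 1 and 2 give the lower bounds, and Lemmas 3 and 4 the upper bounds.

LEMMA 1. *Let $E\xi=0$, $E\xi^2\le1$ and $|\xi|\le\tau$. If $D\ge0$ is bounded and $D'$ is an independent copy of $D$, then $E(\xi D)\le\frac12(\tau+1)E|D-D'|$.*

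PROOF OF LEMMA 1. Both sides are integrals over $u>0$ of the same expressions for $I_{[D>u]}$. So let $D=I_F$, with $P(F)=p\in(0,1)$. Then $E|D-D'|=2p(1-p)$ and

$$E(\xi D)=p(1-p)\big(E(\xi\mid F)-E(\xi\mid F^c)\big).$$

Both conditional means are at most $\tau$ in absolute value. Also $|E(\xi I_F)|=|E(\xi I_{F^c})|\le E|\xi|/2\le1/2$, so the one belonging to an event of probability at least $1/2$ is at most 1 in absolute value.

LEMMA 2. *For $d\ge2$, $0<\rho<\infty$, $A\ge3$ and $\tau>0$,*

$$1-\tfrac12\bar R_n(\mathscr N_{d,\rho},L)\le\frac{(\tau+1)L}{\sqrt d}+\frac1{\log A}+\sqrt A\Big(\sqrt{\frac nd}\,e^{-\tau^2/4}+\frac\pi\rho+\frac4{\sqrt d}\Big).$$

PROOF OF LEMMA 2. Write $f_\theta$ for the normal density with mean $\theta$, and let $\Lambda(f_n,f_\theta)\le L$ on the class. Give $\theta$ independent coordinates with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$, where $a=\rho/\sqrt d$. This prior density $p$ is $C^1$, and $\nabla\log p$ has mean zero and covariance $(\pi^2d/\rho^2)I$.

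Given $\theta$, let $X_1,\dots,X_n,Y$ be independent with density $f_\theta$. Put

$$U=Y-\theta,\quad v=U/\|U\|,\quad t_i=\langle v,X_i-\theta\rangle,\quad H=f_n(Y)/f_\theta(Y).$$

Given $(\theta,Y)$, the $t_i$ are independent standard normal variables. We have

$$EH=1,\qquad E\min(H,A)^2\le A,\qquad E\min(H,1)\ge1-\tfrac12\sup_\theta J(f_n,f_\theta).$$

Define

$$G(h)=\frac1{\log A}\int_1^A\min(h,u)\frac{du}u.$$

This function is $C^1$, with $0\le G'\le1$, and

$$\min(h,1)\le G(h)\le\min(h,A),\qquad0\le G(h)-hG'(h)\le\frac{\min(h,A)}{\log A}.$$

Fix $x_1,\dots,x_n,y$ and consider the compactly supported vector field

$$\theta\mapsto\frac{y-\theta}{\|y-\theta\|}\,G\Big(\frac{f_n(y)}{f_\theta(y)}\Big)f_\theta(y)\,p(\theta)\prod_if_\theta(x_i).$$

Its divergence integrates to zero; the singularity at $\theta=y$ contributes nothing because $d\ge2$. Integrating also over $x_1,\dots,x_n,y$ gives

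$$(d-1)E\frac{G(H)}{\|U\|}=E\big(\|U\|(G(H)-HG'(H))\big)+E\big(G(H)\langle v,\nabla\log p\rangle\big)+E\Big(G(H)\sum_it_i\Big). \tag{7}$$

Let $\zeta=\|U\|-\sqrt d$. Then $E\zeta^2\le E(\|U\|^2-d)^2/d=2$, so $E(|\zeta|\min(H,A))\le\sqrt{2A}$. By convexity, $1/\|U\|\ge1/\sqrt d-\zeta/d$. Hence the left side of (7) is at least

$$\sqrt d\,E\min(H,1)-1-\sqrt{2A}.$$

The first term on the right is at most $\sqrt d/\log A+\sqrt{2A}$. Since $v$ is independent of $\theta$, the Cauchy–Schwarz inequality bounds the second by $\pi\sqrt{Ad}/\rho$.

For the third, let $\xi_i=\max(-\tau,\min(t_i,\tau))$. The variables $t_i-\xi_i$ are independent and centered, with variance

$$\frac2{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\tau)^2/2}du\le e^{-\tau^2/2}.$$

Their sum contributes at most $\sqrt{An}\,e^{-\tau^2/4}$. Finally, apply Lemma 1 given $\theta$, $Y$ and the $X_j$, $j\ne i$. Since $G$ is a contraction,

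$$\sum_iE(\xi_iG(H))\le\frac{\tau+1}2\sum_iE\frac{|f_n(Y)-f_n^{(i)}(Y)|}{f_\theta(Y)}\le(\tau+1)L.$$

Insert these bounds in (7), use $1+2\sqrt{2A}\le4\sqrt A$, and divide by $\sqrt d$. This proves Lemma 2.

To obtain (ii), fix $A$ with $1/\log A\le\delta/2$, and take $\tau=\sqrt{2\log_+(n/d)}+c-1$ with $c$ large. The case $\rho=\infty$ follows by inclusion of the classes. The lower bound in (i) follows from (ii).

We turn to estimate (4). It is translation equivariant, so take $\theta=0$ and write $\phi=\phi_I$. Let $P$ be the law of independent standard normal vectors $X_1,\dots,X_m,U$.

Let $Q_\gamma$ be the law under which $X_1,\dots,X_m$ are unchanged and $U$ is drawn from their kernel in (4). Put $k=dQ_\gamma/dP$. If $U$ is standard normal and independent of the whole sample, then $H=f_n(U)/\phi(U)$ is the average of $k(X_S,U)$ over $|S|=m$, and $J(f_n,\phi)=E|H-1|$.

LEMMA 3. *Let $k^*\ge0$ be symmetric in $X_1,\dots,X_m$, and suppose that*

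$$E_P\big[E_P(k^*\mid X_1,\dots,X_j,U)^2\big]\le M^j,\qquad1\le j\le m. \tag{8}$$

*Then, for every $C>0$,*

$$J(f_n,\phi)\le\int|Ef_n-\phi|+2Q_\gamma(k>Ck^*)+C\big(e^{m^2M/n}-1\big)^{1/2}.$$

PROOF OF LEMMA 3. The first term is $E|E(H\mid U)-1|$. Form $\tilde H$ from $kI_{[k\le Ck^*]}$ as $H$ is formed from $k$. Replacing $H$ by $\tilde H$ changes $E|H-E(H\mid U)|$ by at most $2Q_\gamma(k>Ck^*)$.

Given $U$, summands of $\tilde H$ with disjoint index sets are independent. If the index sets share $j\ge1$ elements, the expected product of the summands is at most $C^2M^j$, by (8). Two independent uniform $m$-subsets share $j$ elements with probability at most $\binom mj(m/n)^j$. Therefore

$$E\,\mathrm{Var}(\tilde H\mid U)\le C^2\big((1+mM/n)^m-1\big),$$

and the lemma follows.

For (iii), take $\gamma=1$, $k^*=k$ and $C=1$. Then $Ef_n=\phi$. Under $Q_1$, the coordinates of $j^{-1/2}(X_1+\dots+X_j)$ and $U$ form $d$ independent standard normal pairs with correlation $\sqrt j/m$. The left side of (8) is thus $(1-j/m^2)^{-d}\le e^{jd/(m(m-1))}$. Lemma 3 and Example 2 give (iii).

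LEMMA 4. *Fix $\gamma\in(0,1)$, and let $d\to\infty$ with $2\le m=o(\sqrt d)$. Then $\int|Ef_n-\phi|\to0$. Furthermore, there is a $k^*$ as in Lemma 3, with*

$$M=\frac1\gamma\exp\Big\{\frac d{m^2}\Big(\frac1{2-\gamma^2}+\frac1m\Big)\Big\},$$

*such that $k/k^*$ is bounded in $Q_\gamma$-probability.*

PROOF OF LEMMA 4. An orthogonal transformation turns $X_1,\dots,X_m$ into $T=\sqrt m\,\bar X$ and contrasts $V_1,\dots,V_{m-1}$, all independent and standard normal. Let $\Pi$ be the projection on the span of the $V_j$, and put

$$\sigma^2=1-1/m,\qquad W=U-T/\sqrt m,\qquad v=U/\|U\|.$$

*The bias.* Under $Q_\gamma$, $T$ is independent of $(V_1,\dots,V_{m-1},W)$. The vector $W$ is spherically symmetric, and $\|W\|^2/\sigma^2$ is distributed as $\chi^2_{d-m+1}+\gamma^2\chi^2_{m-1}$, with independent terms. The density of $\chi^2_{d-m+1}$ is unimodal with maximum $O(d^{-1/2})$, so a shift by $u$ moves it by $O(|u|/\sqrt d)$ in $L_1$. Comparing with $\gamma=1$, for which $U$ is standard normal, we get $\int|Ef_n-\phi|=O(m/\sqrt d)$.

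*The comparison law.* Under $Q_1$, given $U$, the vector $T$ is normal with mean $U/\sqrt m$ and covariance $\sigma^2I$, and the $V_j$ are independent of it and standard normal. Define $Q^*$ by changing only the conditional law of the components along $v$. Under $Q^*$, these are independent of each other and of the remaining components, with

$$\langle T,v\rangle\sim N(\sqrt{d/m},\gamma^2),\qquad\langle V_j,v\rangle\sim N(0,\gamma^2).$$

Let $k^*=dQ^*/dP$.

Under $Q^*$, given $U$, the $\langle X_i,v\rangle$ are i.i.d. $N(\sqrt d/m,\gamma^2)$. In each of the $d-1$ orthogonal directions, independently, the components of $X_1,\dots,X_j$ are centered normal with covariance $I_j-m^{-2}\mathbf 1\mathbf 1^{\mathsf T}$. The only eigenvalue of this matrix other than 1 is $1-j/m^2$.

The likelihood ratio of $N(\mu,u)$ to $N(0,1)$, $0<u<2$, has second moment $(u(2-u))^{-1/2}e^{\mu^2/(2-u)}$ under $N(0,1)$. So the left side of (8) is at most

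$$\gamma^{-j}\exp\Big\{\frac{jd}{m^2(2-\gamma^2)}\Big\}\Big(1-\frac{j^2}{m^4}\Big)^{-(d-1)/2}\le M^j.$$

*The likelihood ratio.* Writing both laws relative to $Q_1$ and dropping a nonpositive term, we find

$$\log\frac k{k^*}\le\frac{\gamma^{-2}-1}2\Big(\sum_j\langle V_j,v\rangle^2-\frac{\|\Pi W\|^2}{\sigma^2}\Big)+\frac{(\langle T,v\rangle-\sqrt{d/m})^2}{2\gamma^2}+\log\frac\gamma\sigma. \tag{9}$$

The following orders are in $Q_\gamma$-probability. We have $\|U\|^2=d+O_p(\sqrt d)$ and $\langle T,U\rangle=d/\sqrt m+O_p(\sqrt d)$. Thus the second term of (9) is $O_p(1)$.

Write the matrix with columns $V_j$ as $V=F(V^{\mathsf T}V)^{1/2}$. The orthonormal frame $F$ is independent of the Wishart matrix $V^{\mathsf T}V$, and $U$ depends on $V$ only through $\Pi=FF^{\mathsf T}$. Hence $\|V^{\mathsf T}U\|^2/\|\Pi U\|^2$ has the $\chi^2_d$ law, and

$$\sum_j\langle V_j,v\rangle^2=\|\Pi U\|^2\big(1+O_p(d^{-1/2})\big).$$

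Finally, $\|\Pi W\|^2=O_p(m)$ and

$$\|\Pi U\|^2-\|\Pi W\|^2=2\langle\Pi W,T\rangle/\sqrt m+\|\Pi T\|^2/m=O_p(1).$$

Since $m=o(\sqrt d)$ and $\sigma^{-2}=1+O(1/m)$, the first term of (9) is also $O_p(1)$. This proves Lemma 4.

To finish (i), fix $\delta\in(0,1)$, and take $m=\lceil(1+\delta)L^*\rceil$ and $\gamma^2=2\delta/(1+\delta)$. Then $m\to\infty$, $m=o(\sqrt d)$, and

$$M\le\gamma^{-1}(n/d)^{(1+\delta+2/m)/(1+\delta)^2}=o(n/d).$$

Thus $m^2M/n\to0$. Lemmas 3 and 4 give $J(f_n,\phi)\to0$, on letting $C\to\infty$ last.

With $\lambda=\min(1,L/m)$, the estimate $\lambda f_n+(1-\lambda)\phi$ has sensitivity at most $L$. For every $\theta$, its error is at most

$$2(1-L/m)_++o(1)\le2(1-L/L^*)_++2\delta+o(1),$$

uniformly in $L$. Since $\delta$ is arbitrary, Theorem 1 is proved.

**3. Proof of Theorem 2.** An admissible measure prescribes a signed combination of product kernels. The main point, Lemma 7, is that every accurate estimate of bounded mean sensitivity, however nonlinear, gives rise to such a measure.

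LEMMA 5. *The function $\kappa_d$ has the properties stated in Theorem 2.*

PROOF OF LEMMA 5. Let $\nu$ be admissible with $\|\nu\|\le L$. Its total mass is 1, so its positive part $\nu^+$ has mass at most $(L+1)/2$.

The unit mass at $(1,\dots,1)$ is admissible, so $\kappa_d\le d$. By (5), $\nu^+\{b_j=1\}\ge1$ for each $j$. If $(1,\dots,1)$ is not an atom, summing over $j$ gives $d\le(d-1)(L+1)/2$. Hence $\kappa_d(L)=d$ for $L<(d+1)/(d-1)$.

Let $r\ge1$ be an integer. There are $N=\binom{r+d-1}{d-1}$ points $a\ge0$ with $|a|=1$ and $ra$ integral. Any $b$ dominating two of them has $|b|\ge1+1/r$. If $\nu$ has no such atom, (5) shows that $\nu^+$ has mass at least $N$. Thus

$$\kappa_d(L)\ge1+1/r\quad\text{when }L<2N-1. \tag{10}$$

Conversely, with $l$ running over positive integer vectors, put

$$\nu=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}i\sum_{|l|=r+d-1-i}\delta_{l/r}.$$

For $|l|\le r+d-1$, the number $\nu\{b\ge l/r\}$ is a coefficient of the power series $(1-z)^{d-1}(1-z)^{-d}$, and so equals 1. Taking $l_j=\max(1,\lceil ra_j\rceil)$ gives (5). All atoms have $|b|\le1+(d-1)/r$. Also $\|\nu\|\le(2r)^{d-1}$, and $\|\nu\|=2r-1$ when $d=2$. Together with (10) and $\kappa_d\le d$, this gives the remaining assertions.

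LEMMA 6. *Under the conditions stated for* (6), *$R_n(\mathscr M,L)\le n^{-s/(2s+\kappa_d(L))+o(1)}$.*

PROOF OF LEMMA 6. Let $K$ be a bounded function on $[-1,1]$ with integral 1 and vanishing moments of orders $1,\dots,s-1$. For $s\le2$ we can take $\int|K|=1$. For $s\ge3$ we can take $\int|K|$ arbitrarily close to 1: start from the uniform density on $[-\eta,\eta]$, and cancel its $O(\eta)$ moments with a polynomial on $[-1,1]$ of integral zero.

Let $\nu$ be admissible, with atoms in $|b|\le\kappa$. For an integer $k\ge1$, put

$$g_n(x)=\frac1n\sum_{i=1}^n\sum_b\nu\{b\}\prod_{j=1}^dK_{2^{-\lfloor kb_j\rfloor}}(x_j-X_{ij}).$$

Then $\int g_n=1$, and $g_n$ satisfies (1) with constant $\|\nu\|(\int|K|)^d$. The supports are bounded, so the Cauchy–Schwarz inequality gives $E\int|g_n-Eg_n|\le C\sqrt{2^{\kappa k}/n}$.

For the bias, let $\Delta_0=K$ and $\Delta_i=K_{2^{-i}}-K_{2^{1-i}}$ for $i\ge1$. Write $\Delta_l(x)=\prod_j\Delta_{l_j}(x_j)$. For $i\ge1$, the moments of $\Delta_i$ of order below $s$ vanish. So $\Delta_i$ is the $s$th derivative of a compactly supported function of $L_1$ norm $O(2^{-si})$. It follows that $\int|\Delta_l*f|\le C2^{-s|l|}$ on $\mathscr M$. Now

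$$f=\sum_{l\ge0}\Delta_l*f,\qquad Eg_n=\sum_{l\ge0}\nu\{b\ge l/k\}\,\Delta_l*f.$$

By (5), the terms with $|l|\le k$ agree, so $\int|Eg_n-f|\le Ck^{d-1}2^{-sk}$. With $2^k$ of order $n^{1/(2s+\kappa)}$, the error of $g_n$ is at most $n^{-s/(2s+\kappa)+o(1)}$.

It remains to make $g_n$ a density. For $\int g=1$, let $Tg=(g-c)_+$, where $c\ge0$ is chosen so that $\int Tg=1$. If $g$ and $g'$ have constants $c\ge c'$, then $(Tg-Tg')_+\le(g-g')_+$. Hence $\int|Tg-Tg'|\le\int|g-g'|$. Since $Tf=f$, passing to $Tg_n$ increases neither the error nor the sensitivity.

For $s\le2$, let $\kappa\downarrow\kappa_d(L)$. For $s\ge3$, use measures with $\|\nu\|\le L'<L$, and let $L'\uparrow L$.

LEMMA 7. *For all $s\ge1$ and $L\ge1$, $\bar R_n(\mathscr M,L)\ge n^{-s/(2s+\kappa_d(L))-o(1)}$.*

PROOF OF LEMMA 7. Write $\kappa=\kappa_d(L)$ and $\beta_0=s/(2s+\kappa)$. Suppose that the claim fails. Then for some $\beta\in(\beta_0,1/2)$ and infinitely many $n$, there are estimates with

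$$J(f_n,f)\le n^{-\beta},\qquad\Lambda(f_n,f)\le L,\qquad f\in\mathscr M.$$

Limits below are along these $n$. Put $\kappa'=(1-2\beta)(2s+\kappa)<\kappa$, and fix an integer $M>d$ with $\kappa'M/(M-d)<\kappa$. Let

$$q=\lfloor n^{\beta_0/(sM)}\rfloor,\qquad w=n^{-(\beta_0+\beta)/2}.$$

*The prior.* For $l\in\{1,\dots,M\}^d$, let $\mathscr P_l$ be the partition of $[0,1)^d$ into boxes with sides $q^{-l_1},\dots,q^{-l_d}$. Choose a smooth function $\psi:R\to[0,1]$ of period 1 that vanishes near the integers, has mean at least $1-1/\log n$, and has $\psi^{(i)}=O(\log^in)$ for $i\le s$. For $Q\in\mathscr P_l$ define the smooth function

$$\psi_Q(x)=I_Q(x)\prod_{j=1}^d\prod_{i=1}^{l_j}\psi(q^ix_j).$$

Take $f^0\in\mathscr M$ satisfying the derivative bounds strictly. Let $f_\theta$ be the density proportional to $f^0e^{u_\theta}$, where

$$u_\theta=\sum_{|l|\le M}\sum_{Q\in\mathscr P_l}\theta_Q\psi_Q,$$

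and let $\mu_\theta$ be its law. Give the $\theta_Q$ independent Laplace distributions of scale $w$.

There are $O(n)$ coordinates. Hence $\max|\theta_Q|\le w\log^2n$ except with probability $o(n^{-2})$. Call such $\theta$ *good*. For good $\theta$ and $\alpha\in\{0,\dots,s\}^d$,

$$\sup|D^\alpha u_\theta|\le Cwq^{sM}(\log n)^{sd+2}\to0.$$

By the product rule, $f_\theta\in\mathscr M$ for all good $\theta$ and large $n$. For every $\theta$, the error is at most 2 and the mean sensitivity at most $n$. The other $\theta$ therefore contribute $o(1)$ to each expectation below.

Write $f_n(Q)=\int_Qf_n$, let $E$ include the prior, and define

$$F_n(l)=E\sum_{Q\in\mathscr P_l}\mathrm{Cov}_\theta\Big(f_n(Q),\sum_{i=1}^n\psi_Q(X_i)\Big).$$

*Coarse boxes.* Let $|l|\le M$. The covariance above equals $\partial E_\theta f_n(Q)/\partial\theta_Q$. Put $e_Q=E_\theta f_n(Q)-\mu_\theta(Q)$. Integration by parts against the prior gives

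$$\Big|E\sum_Q\frac{\partial e_Q}{\partial\theta_Q}\Big|\le\frac1wE\sum_Q|e_Q|\le\frac{n^{-\beta}+o(n^{-2})}w\to0.$$

Also,

$$\sum_Q\frac{\partial\mu_\theta(Q)}{\partial\theta_Q}=\sum_Q(1-\mu_\theta(Q))\int\psi_Q\,d\mu_\theta.$$

This lies in $[0,1]$. It tends to 1 uniformly over good $\theta$, because $\mu_\theta(Q)\le Bq^{-d}$ and $\int(1-\sum_Q\psi_Q)\,d\mu_\theta\le BM/\log n$. Thus

$$F_n(l)\to1,\qquad|l|\le M. \tag{11}$$

*Fine boxes.* For any $l$,

$$|F_n(l)|\le E\Big(\int|f_n-f_\theta|\cdot\max_{Q\in\mathscr P_l}\Big|\sum_i\big(\psi_Q(X_i)-E_\theta\psi_Q(X_i)\big)\Big|\Big).$$

The maximum never exceeds $n$. For good $\theta$, there are at most $n^d$ boxes, each of probability at most $Bq^{-|l|}$. By Bernstein's inequality, the maximum is at most $C(\sqrt{nq^{-|l|}\log n}+\log n)$, except with probability $n^{-2}$. If $|l|>M\kappa'$, then $q^{|l|}$ exceeds $n^{1-2\beta}$ by a positive power of $n$. Consequently

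$$F_n(l)\to0,\qquad|l|>M\kappa'. \tag{12}$$

*The measure.* For real $x,y$ and $1\le i\le M$, let $\omega_i(x,y)=\prod_{t=1}^i\psi(q^tx)$ if $x$ and $y$ lie in the same grid interval of length $q^{-i}$ in $[0,1)$, and let $\omega_i(x,y)=0$ otherwise. Set $\omega_{M+1}=0$. The $\omega_i$ decrease with $i$, so

$$W_b(x,y)=\prod_j(\omega_{b_j}-\omega_{b_j+1})(x_j,y_j)\ge0,\qquad b\in\{1,\dots,M\}^d.$$

Telescoping gives $\sum_{b\ge l}W_b(x,y)=\sum_{Q\in\mathscr P_l}\psi_Q(x)I_Q(y)$. Define

$$\nu_n\{b\}=\sum_iE\int W_b(X_i,y)\big(f_n(y)-f_n^{(i)}(y)\big)\,dy.$$

Given $\theta$, $f_n^{(i)}$ is independent of $X_i$ and distributed as $f_n$. Hence $\nu_n\{b\ge l\}=F_n(l)$.

Write $x\sim y$ if $x$ and $y$ share a box of $\mathscr P_{(1,\dots,1)}$, and let $D_i=\int|f_n-f_n^{(i)}|$. We have $\sum_bW_b(x,y)\le I_{[x\sim y]}$. By symmetry between $X_i$ and $X_i'$,

$$\|\nu_n\|\le\frac12\sum_iE\int\big(I_{[X_i\sim y]}+I_{[X_i'\sim y]}\big)|f_n-f_n^{(i)}|\,dy\le\frac12\sum_iE\big((1+I_{[X_i\sim X_i']})D_i\big).$$

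Bound $D_i$ by the triangle inequality through a third independent copy of $X_i$. Each of the two resulting terms is independent of one of $X_i,X_i'$. For good $\theta$, this gives

$$E_\theta(I_{[X_i\sim X_i']}D_i)\le2Bq^{-d}E_\theta D_i.$$

Therefore $\|\nu_n\|\le L+o(1)$.

The $\nu_n$ live on a fixed finite set, so a subsequence converges to some $\nu$ with $\|\nu\|\le L$. By (11), $\nu\{b\ge l\}=1$ for $|l|\le M$. By (12) and downward induction on $|l|$, $\nu\{l\}=0$ for $|l|>M\kappa'$.

Move each atom $b$ to the point with coordinates $\min(1,b_j/(M-d))$. Let $a\ge0$ with $|a|\le1$. The moved atom dominates $a$ exactly when $b\ge l$, where $l_j=\max(1,\lceil(M-d)a_j\rceil)$, and this $l$ has $|l|\le M$. The image of $\nu$ is therefore admissible, with total variation at most $L$. Its atoms have coordinate sum at most $\kappa'M/(M-d)<\kappa_d(L)$, a contradiction. This proves Lemma 7 and Theorem 2.

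**4. Proof of Theorem 3.** Fix $f$ and let $r=J(g_m,f)$. For $t>0$, let $p(x,t)$ be the proportion of ordered subsamples of size $m$ for which $g_m(x)>t$. Put

$$\tilde f_n(x)=\int_0^\infty\Phi(p(x,t))\,dt,\qquad\Phi(u)=3u^2-2u^3.$$

Given the data, this is the expected median of the values $g_m(x)$ from three independently chosen subsamples.

Let $z(x,t)=I_{[f(x)>t]}$. Since $z\in\{0,1\}$, we have $|\Phi(p)-z|=\Phi(|p-z|)\le\frac98|p-z|$. Also $E\iint|p-z|=r$. Hence

$$E\int|\tilde f_n-f|\le\tfrac98r. \tag{13}$$

Regard $p$ as an element of $L_2(dx\,dt)$, with norm $\|\cdot\|_2$. It is a $U$-statistic whose kernel $h$ is the symmetrization of $I_{[g_m(x)>t]}$. Since $\|I_{[g_m>t]}-z\|_2^2=\int|g_m-f|$, convexity gives

$$E\|p-z\|_2^2\le E\|h-z\|_2^2\le r.$$

Let $h_k$ and $p_k$ be the parts of degree $k$ in the Hoeffding decompositions of $h$ and $p$. Then

$$E\|p_k\|_2^2=\binom mk\binom nk^{-1}E\|h_k\|_2^2\le2^{-k}E\|h_k\|_2^2.$$

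With $p^{(i)}$ computed after replacing $X_i$, orthogonality and $2k2^{-k}\le1$ give

$$\sum_iE\|p-p^{(i)}\|_2^2=2\sum_{k\ge1}kE\|p_k\|_2^2\le\sum_{k\ge1}E\|h_k\|_2^2\le r.$$

For $u\in[0,1]$ we have $\Phi'(u)=6u(1-u)\le6|u-z|$. Thus

$$|\Phi(p)-\Phi(p^{(i)})|\le3|p-p^{(i)}|\big(|p-z|+|p^{(i)}-z|\big).$$

Two applications of the Cauchy–Schwarz inequality yield

$$\sum_iE\int|\tilde f_n-\tilde f_n^{(i)}|\le6\sqrt r\sum_i\big(E\|p-p^{(i)}\|_2^2\big)^{1/2}\le6r\sqrt n. \tag{14}$$

For $u\ge0$ with $\int u=a$, define the density $Nu=u/\max(a,1)+(1-a)_+\phi$. If $\int u\ge\int u'$, then $(Nu-Nu')_+\le(u-u')_+$. So $\int|Nu-Nu'|\le2\int|u-u'|$ for all $u,u'$. Since $Nf=f$, (13) and (14) show that $f_n=N\tilde f_n$ satisfies both inequalities of the theorem. Its construction does not involve $f$.

For the last assertion, replace $9/4$ by a constant $C$. Fix an even integer $a\ge2C^2$, and take $n=ad$ and $m=n/2$. Let $g_m$ be the normal density with identity covariance centered at the sample mean. On $\mathscr N_{d,\infty}$, its error is at most $\sqrt{d/m}\le1/C$. Any $f_n$ with $J(f_n,f)\le CJ(g_m,f)$ thus has error at most 1 on this class.

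By Theorem 1(ii) with $\delta=1/4$, for all large $d$,

$$\sup_{f\in\mathscr N_{d,\infty}}\Lambda(f_n,f)\ge\frac{\sqrt{n/a}}{4(c+\sqrt{2\log a})}.$$

Since $J(g_m,f)\le2$, no factor of order $o(\sqrt n)$ is possible.
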